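# Online Learning to Rank under Corruption: A Short Proof from the Top Position

Claude

*Autonomous unpublished manuscript*

## Abstract

Cascading bandits model a recommender that shows $d$ of $K$ items and learns from the first click. Ghaffari et al. (2025) state that regret $O(KC+K\log T/\Delta)$ is attainable over $T$ rounds when the clicks carry an unknown amount $C$ of corruption, where $\Delta$ is the gap between optimal and suboptimal items. Their argument combines a robust estimator, confidence bounds and a model-selection theorem. We give a short, self-contained proof that uses none of these, with a simpler learner that reads only the top position of each list. Cascade regret is at most the relative regret of a linear problem, and a log-barrier potential controls the latter. The resulting bound is $5dC+54K\log(2KT)/\Delta$, which also reduces the corruption term from $KC$ to $dC$.

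## 1 Introduction

A search engine or recommender chooses a few items to display, and most of what it learns about that choice comes from clicks. In the *cascade model*, a user reads down the list until an item attracts them. Cascading bandits [9] ask the system to learn the attraction probabilities while losing as few clicks as possible.

Clicks can be forged, and the system rarely knows how many were. One would like logarithmic regret on honest feedback, with an additive charge for the dishonest part. The main theorem of Ghaffari et al. [3, Theorem 2] is such a guarantee: without knowledge of $C$,

$$\mathrm{Reg}(T)=O\Big(KC+\frac{K\log T}{\Delta}\Big).$$

Their argument has three layers. It develops concentration bounds for a calibrated mean-of-medians estimator. It inserts these into the regret decomposition of [9] to analyze a learner, MUCB-V, that is told $C$. It then removes that knowledge with the model-selection theorem of Wei et al. [16], producing M²UCB-V. We know of no other argument for this bound.

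**Contributions.** We address the following question: *can the guarantee be proved directly, without estimating the corruption or filtering it out?*

*Algorithm design.* Our learner, TopBarrier, draws a random list, puts a uniformly chosen member first, and records only that item's outcome. It updates the inclusion probabilities by follow-the-regularized-leader (FTRL). The top item is always examined, so no examination probabilities enter the proof.

*Theoretical guarantees.* Theorem 1 proves the bound with $dC$ in place of $KC$ and with absolute constants. The proof consists of four elementary lemmas and uses no concentration inequality or outside regret theorem. As a side result, Theorem 2 recovers the item-by-item bound of [3, Theorem 1], again without knowledge of $C$.

*Scope.* Our statement departs from the wording of [3] in two ways. Appendix C gives the reason for each.

1. The adversary commits before the current list is drawn, and pays for its largest change to any item. This is the model of [16], from which [3] derives its main theorem. The protocol printed in [3] instead lets the adversary see the list. Under that reading the main bound is false for every learner (Proposition 1).
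2. We prove the guarantee for a different learner. With fixed constants in its confidence radius, MUCB-V can have linear regret even when $C=0$ (Proposition 2), so we cannot build on it.

We do not treat the separate problem of a learner that is told $C$ and faces an adversary who sees the list.

### 1.1 Related Work

**Table 1.** Regret with unknown corruption, as stated by the respective authors.

| Algorithm | Order of regret | Main tools |
|---|---|---|
| CascadeRAC [18] | $\sum_{k>d} d\,(CK\log(KT)+\log T)\log(KT)/\Delta_k$ | layered elimination |
| CascadeCBARBAR [3] | $dC+d^2K\log^2T/\Delta_{\min}$ | epochs, gap estimates |
| M²UCB-V [3] | $KC+K\log T/\Delta$ | robust estimation, UCB, model selection |
| TopBarrier (this paper) | $dC+K\log T/\Delta$ | one potential function |

*Cascading Bandits.* Kveton et al. [9] proved logarithmic regret without corruption, and Vial et al. [15] showed the importance of exploiting the small variance of rare clicks. Our learning rate exploits the same effect. Earlier robust ranking methods [4, 18] multiply $C$ by inverse gaps. Chaudhuri and Tewari [1] studied feedback from the top position alone, for other ranking objectives.

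*Bandits with Adversarial Corruption.* The model is due to Lykouris et al. [11], and Gupta et al. [5] obtained additive dependence on $C$. The linear part of our proof adapts known techniques. Wei and Luo [17] derived logarithmic regret from a log-barrier by bounding the regret in terms of itself, and Zimmert and Seldin [20] applied such self-bounding to corruption. Regularizing $1-x_k$ as well as $x_k$ comes from Zimmert et al. [19]. The closest algorithms are the semi-bandit methods of Ito [7] and Tsuchiya et al. [14], which assume linear rewards and observe every chosen item. Our learning-rate rule follows [2, 8]. What we add is the reduction in Lemma 1, together with the observation that it exactly pays for ignoring the lower positions.

## 2 Problem Setting

### 2.1 Cascading Bandits

Let $1\le d<K$. In round $t$, item $k$ has outcome $X_k(t)\sim\mathrm{Ber}(\mu_k)$, independently across items and of the past. The learner shows an ordered list $S_t$ of $d$ distinct items and sees the outcomes down to the first click. A list $S$ is clicked with probability

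$$r(S)=1-\prod_{k\in S}(1-\mu_k).$$

For the analysis, label the items so that $\mu_1\ge\dots\ge\mu_K$. Then $S^*=\{1,\dots,d\}$ is optimal, and

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(r(S^*)-r(S_t)\big).$$

Put $\Delta_k=\mu_d-\mu_k$ for $k>d$, and assume $\Delta=\Delta_{d+1}>0$. Write $\bar\mu=(\mu_1+\dots+\mu_d)/d$. Logarithms are natural.

### 2.2 Adversarial Corruption Model

Each round proceeds as follows.

1. The outcomes $X(t)$ are drawn.
2. The adversary, knowing the past and $X(t)$, chooses $\tilde X(t)\in[0,1]^K$.
3. The learner draws $S_t$ with fresh randomness and receives feedback generated from $\tilde X(t)$.

With $c_t=\max_k|\tilde X_k(t)-X_k(t)|$, we require $\mathbb E\sum_t c_t\le C$. The learner does not know $C$. Reports outside $[0,1]$ can be clipped, which cannot increase $c_t$. The model includes every corruption sequence that is fixed in advance and respects the budget of [3] for all sequences of lists.

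## 3 The TopBarrier Algorithm

The learner maintains inclusion probabilities in

$$P=\Big\{x\in(0,1)^K:\ \sum_k x_k=d\Big\}$$

and uses the regularizer

$$\Psi_t(x)=\beta_t\sum_{k=1}^K\log\frac1{x_k(1-x_k)}.$$

**Algorithm 1 (TopBarrier).** Set $H=K\log(2KT)$ and $\beta_1=2$. For $t=1,\dots,T$:

1. Let $x_t$ maximize $F_t(x)=\sum_{s<t}\langle g_s,x\rangle-\Psi_t(x)$ over $P$.
2. Draw a set of $d$ items that contains each $k$ with probability $x_{t,k}$.
3. Show it with a uniformly chosen member $I_t$ on top, and observe $Y_t=\tilde X_{I_t}(t)$.
4. With $e_k$ the $k$-th unit vector, set

$$g_t=\frac{Y_t}{x_{t,I_t}}\,e_{I_t},\qquad a_t=Y_t(1-x_{t,I_t}),\qquad \beta_{t+1}=\beta_t+\frac{a_t^2}{H\beta_t}.$$

*The update.* The maximizer exists and is unique, because $\Psi_t$ is strictly convex and tends to infinity at the boundary of $P$. We define $x_{T+1}$ by the same rule.

*Sampling the list.* Step 2 is systematic sampling [12]. Partition $[0,d)$ into half-open intervals of lengths $x_{t,1},\dots,x_{t,K}$. Draw $U$ uniformly from $[0,1)$ and select the intervals containing $U,U+1,\dots,U+d-1$. No interval contains two of these points, and interval $k$ contains one with probability $x_{t,k}$. Hence $I_t=k$ with probability $x_{t,k}/d$.

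## 4 Theoretical Analysis

**Theorem 1.** *For every $T\ge2$, TopBarrier satisfies*

$$\mathrm{Reg}(T)\le 5dC+\frac{54K\log(2KT)}{\Delta}.$$

*In particular, $\mathrm{Reg}(T)=O(KC+K\log T/\Delta)$ with an absolute implied constant.*

*Proof.* We state four lemmas, proved in Appendix A, and then combine them. Let $x^*$ be the indicator vector of $S^*$, and define the linear regret by

$$\rho_t=\frac{\langle x^*-x_t,\mu\rangle}{d}\in[0,\bar\mu],\qquad R=\mathbb E\sum_{t=1}^T\rho_t .$$

The first lemma is the only place where the cascade reward appears.

**Lemma 1.** $\mathrm{Reg}(T)\le\min\{d,1/\bar\mu\}\,R$.

The second is the standard FTRL inequality (see [13]) with the corruption included. Let $D_t(y,x)=\Psi_t(y)-\Psi_t(x)-\langle\nabla\Psi_t(x),y-x\rangle$, and set

$$\sigma_t=\langle g_t,x_{t+1}-x_t\rangle-D_t(x_{t+1},x_t).$$

**Lemma 2.** *If $u\in P$ and $\langle x^*-u,\mu\rangle\le d/T$, then*

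$$R\le1+2C+\mathbb E\Big[\Psi_{T+1}(u)+\sum_t\sigma_t\Big].$$

The last two bound $\sigma_t$ by $a_t^2$, and $a_t^2$ by the regret itself. Put $\kappa=\bar\mu/\Delta\ge1$.

**Lemma 3.** $\sigma_t\le2a_t^2/\beta_t$.

**Lemma 4.** $\mathbb E\sum_t a_t^2\le2\kappa R+C$.

Take $u=(1-\frac1T)x^*+\frac d{KT}\mathbf 1$, which is admissible in Lemma 2. For each $k$, one of $u_k$ and $1-u_k$ is at least $1/2$ and the other is at least $1/(KT)$. Writing $\beta=\beta_{T+1}$, we get $\Psi_{T+1}(u)\le H\beta$. Lemma 3 and the update rule give $\sum_t\sigma_t\le2H(\beta-2)$. Since $H\ge1$, Lemma 2 yields

$$R\le2C-3H+3H\,\mathbb E\beta. \tag{1}$$

Squaring the update rule gives $\beta_{t+1}^2\le\beta_t^2+3a_t^2/H$. By Lemma 4,

$$H\,\mathbb E\beta^2\le4H+6\kappa R+3C.$$

Insert the inequality $3\beta\le27\kappa+\beta^2/(12\kappa)$ into (1) and use $\kappa\ge1$:

$$R\le2C-3H+27\kappa H+\frac H3+\frac R2+\frac C4 .$$

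Thus $R\le5C+54\bar\mu H/\Delta$. Lemma 1 gives the first claim, using the factor $d$ on the first term and $1/\bar\mu$ on the second.

For the second claim, if $T\ge K$ then $\log(2KT)\le3\log T$. If $T<K$ then $\mathrm{Reg}(T)\le T<K$. ∎

Changing the regularizer gives dependence on the individual gaps. This refinement is proved in Appendix B and is not needed for Theorem 1.

**Theorem 2.** *For $T\ge3$, a variant of TopBarrier that does not know $C$ satisfies*

$$\mathrm{Reg}(T)=O\Big(dC+\sum_{k>d}\frac{\log T}{\Delta_k}\Big).$$

**Discussion.**

(i) **Uncorrupted setting.** Reading one position out of $d$ might be expected to cost a factor of $d$. However, the learner updates only on clicks, so the bound on $R$ carries a factor $\bar\mu$. Lemma 1 divides by the same factor.

(ii) **Corrupted setting.** The proof gives the corruption term $5\min\{d,1/\bar\mu\}\,C$. This is $O(C)$ whenever $d$ is bounded or $\bar\mu$ is bounded away from zero.

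## 5 Conclusion

Logarithmic regret with an additive corruption term in cascading bandits follows from one comparison with a linear reward and a short FTRL calculation. Feedback from the top position suffices. It remains to determine whether the lower positions can reduce the corruption term to $O(C)$ on all instances.

## Appendix A. Proof of Lemmas 1–4

Corruption enters through one inequality. If $w\in\mathbb R^K$ is determined by the rounds before $t$, then

$$\Big|\,\mathbb E[Y_tw_{I_t}]-\mathbb E\sum_k\frac{x_{t,k}}d\,\mu_kw_k\Big|\le\mathbb E\Big[c_t\sum_k\frac{x_{t,k}}d\,|w_k|\Big]. \tag{2}$$

Indeed, averaging over $I_t$ turns $Y_tw_{I_t}$ into $\sum_k(x_{t,k}/d)\tilde X_k(t)w_k$. Replacing $\tilde X(t)$ by $X(t)$ costs at most the right side, and $X(t)$ has mean $\mu$ given the past.

**Proof of Lemma 1.** We claim that the ratio $\big(1-\prod_i(1-p_i)\big)/\sum_ip_i$ is nonincreasing in each coordinate on $[0,1]^d\setminus\{0\}$. Call one coordinate $z$. Let $m$ be the sum of the others, and let $\pi$ be the product of their complements. The ratio equals

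$$\frac{1-\pi+\pi z}{m+z}=\pi+\frac{1-\pi(1+m)}{m+z},$$

and $\pi(1+m)\le e^{-m}(1+m)\le1$. This proves the claim.

Write $\mu(S)=\sum_{k\in S}\mu_k$. The sorted means of any list $S$ are coordinatewise at most those of $S^*$. The claim therefore gives $r(S)\ge r(S^*)\mu(S)/(d\bar\mu)$, which also holds when $\mu(S)=0$. Hence

$$r(S^*)-r(S)\le\frac{r(S^*)}{\bar\mu}\cdot\frac{\mu(S^*)-\mu(S)}{d}.$$

For $S=S_t$, the last fraction has conditional mean $\rho_t$. Finally, $r(S^*)\le\min\{d\bar\mu,1\}$. ∎

**Proof of Lemma 2.** First-order optimality of $x_t$ gives $F_t(y)\le F_t(x_t)-D_t(y,x_t)$ for all $y\in P$. Since $\Psi_{t+1}\ge\Psi_t$,

$$F_{t+1}(x_{t+1})\le F_t(x_{t+1})+\langle g_t,x_{t+1}\rangle\le F_t(x_t)+\langle g_t,x_t\rangle+\sigma_t .$$

Sum over $t$, and use $F_1\le0$ and $F_{T+1}(u)\le F_{T+1}(x_{T+1})$:

$$\sum_t\langle g_t,u-x_t\rangle\le\Psi_{T+1}(u)+\sum_t\sigma_t .$$

Apply (2) with $w_k=(u_k-x_{t,k})/x_{t,k}$. Because $\|u-x_t\|_1\le2d$,

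$$\mathbb E\langle g_t,u-x_t\rangle\ge\mathbb E\Big[\frac{\langle u-x_t,\mu\rangle}d-2c_t\Big]\ge\mathbb E[\rho_t-2c_t]-\frac1T .$$

Summing over $t$ proves the lemma. ∎

**Proof of Lemma 3.** Let $f(z)=z-\log(1+z)$ for $z>-1$. For $|\eta|\le1/2$, the maximum of $\eta z-f(z)$ is $-\eta-\log(1-\eta)\le\eta^2$. Thus

$$az-\beta f(z)\le a^2/\beta\qquad(|a|\le1,\ \beta\ge2). \tag{3}$$

Put $x=x_{t,I_t}$, $y=x_{t+1,I_t}$, $z=(y-x)/x$ and $z'=(x-y)/(1-x)$. Coordinate $I_t$ contributes $\beta_t(f(z)+f(z'))$ to $D_t(x_{t+1},x_t)$, and the other coordinates contribute nonnegative amounts. Also $\langle g_t,x_{t+1}-x_t\rangle=Y_tz=a_t(z-z')$. By (3),

$$\sigma_t\le\big(a_tz-\beta_tf(z)\big)+\big(-a_tz'-\beta_tf(z')\big)\le2a_t^2/\beta_t .\qquad∎$$

**Proof of Lemma 4.** The coordinates of $x^*-x_t$ sum to zero. So for any $\theta\in[\mu_{d+1},\mu_d]$,

$$d\rho_t=\sum_k|\mu_k-\theta|\,|x^*_k-x_{t,k}|. \tag{4}$$

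Take $\theta=\mu_d-\Delta/2$. Then $\mu_k/|\mu_k-\theta|\le2\mu_d/\Delta\le2\kappa$ for every $k$. For $k>d$ this is immediate. For $k\le d$ it holds because $p/(p-\theta)$ decreases on $p>\theta$.

Now use $a_t^2\le a_t$, then (2) with $w_k=1-x_{t,k}$, then $x_{t,k}(1-x_{t,k})\le|x_k^*-x_{t,k}|$ and (4):

$$\mathbb Ea_t^2\le\mathbb E\Big[\frac1d\sum_k\mu_kx_{t,k}(1-x_{t,k})+c_t\Big]\le\mathbb E[2\kappa\rho_t+c_t].$$

Summing over $t$ proves the lemma. ∎

## Appendix B. Proof of Theorem 2

Let $L=\log T\ge1$. We may assume $K-d<T$, since otherwise $\mathrm{Reg}(T)\le K-d$.

*The variant.* Run Algorithm 1 on $P=\{x\in(0,1]^K:\sum_kx_k=d\}$ with $\Psi_t(x)=\sum_k\beta_{t,k}\,\varphi(x_k)$, where

$$\varphi(z)=-\log z+L(1-z)^{1+1/L},$$

$$\beta_{t,k}=h(A_{t,k}),\qquad A_{t,k}=\sum_{s<t}Y_sx_{s,k},\qquad h(a)=\sqrt{48^2+\frac a{dL}}.$$

These regularizers are nonnegative, convex, differentiable and nondecreasing in $t$, and the maximizers exist. The proofs of Lemmas 1 and 2 therefore apply unchanged. Put $B=\sum_{k>d}\beta_{T+1,k}\ge48$.

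*Step 1 (the comparator).* Take $u_k=T^{-2}$ for $k>d$, and $u_j=1-(K-d)/(dT^2)$ for $j\le d$. This is admissible in Lemma 2. We have $\varphi(u_k)\le3L$, $\varphi(u_j)\le3L/(dT)$ and $\beta_{T+1,j}\le48T$. Hence $\Psi_{T+1}(u)\le6LB$.

*Step 2 (one round).* Write $x=x_{t,I_t}$, $y=x_{t+1,I_t}$ and $\beta=\beta_{t,I_t}$. We claim that

$$\sigma_t\le\frac{6Y_t(1-x)}{\beta}+\frac1T. \tag{5}$$

If $y\le x$, then $\sigma_t\le0$. Otherwise let $q=(1-x)^{1-1/L}$. The logarithmic part of $\varphi$ gives $\sigma_t\le Y_t/\beta$ by (3). The other part has second derivative at least $1/q$ on $[x,1)$, so

$$\sigma_t\le \frac{Y_t(y-x)}x-\frac{\beta(y-x)^2}{2q}\le\frac{Y_tq}{2\beta x^2}.$$

Use the first bound when $x\le1/2$, where $q\ge1/2$, and the second otherwise. In both cases $\sigma_t\le2Y_tq/\beta$. Since $T^{1/L}=e$, we have $q\le e\max\{1-x,1/T\}$, and (5) follows.

*Step 3 (expectations).* Let $v_{t,k}=x_{t,k}(1-x_{t,k})/(d\beta_{t,k})$ and $Q_t=\sum_kv_{t,k}\le1/48$. Use (4) with $\theta=\mu_d$, and then $\mu_d\le\bar\mu=\rho_t+\langle x_t,\mu\rangle/d$:

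$$\langle v_t,\mu\rangle\le\frac{\rho_t}{48}+\mu_dQ_t\le\frac{\rho_t}{24}+\frac{\langle x_t,\mu\rangle}dQ_t .$$

Apply (2) once with $w_k=(1-x_{t,k})/\beta_{t,k}$ and once with $w_k\equiv Q_t$. Together with (5), this gives

$$\mathbb E\sum_t\sigma_t\le1+\frac{R+C}4+6\,\mathbb E\sum_tY_tQ_t .$$

*Step 4 (a pathwise bound).* We show that $\sum_tY_tQ_t\le12LB$. Let round $t$ occupy an interval of length $Y_t$, with the intervals placed consecutively in $[0,N]$, where $N=\sum_tY_t$. Let $x_k(\tau)=x_{t,k}$ on that interval, and let $A_k(\tau)=\int_0^\tau x_k\le\tau$. Define

$$J_k=\int_0^N\frac{x_k(1-x_k)}{h(A_k)}\,d\tau,\qquad W_k=\int_0^N\frac{x_k}{h(A_k)}\,d\tau=\int_0^{A_k(N)}\frac{da}{h(a)} .$$

Then $J_k\le W_k\le2dL\beta_{T+1,k}$, and also $W_k\le\int_0^Nd\tau/h(\tau)$. For $j\le d$, the last inequality gives

$$J_j\le\int_0^N\frac{1-x_j}{h(\tau)}\,d\tau+\int_0^Nx_j\Big(\frac1{h(A_j)}-\frac1{h(\tau)}\Big)d\tau\le2\int_0^N\frac{1-x_j}{h(\tau)}\,d\tau .$$

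Since $\sum_{j\le d}(1-x_j)=\sum_{k>d}x_k$ and $h(\tau)\ge h(A_k)$, we obtain $\sum_{k=1}^KJ_k\le3\sum_{k>d}W_k\le6dLB$. On the interval of round $t$ we have $h(A_k)\le h(A_{t,k}+1)\le2\beta_{t,k}$. Hence $d\sum_tY_tQ_t\le2\sum_kJ_k\le12dLB$.

*Step 5 (self-bounding).* Lemma 2 and Steps 1–4 give

$$R\le R/4+3C+80L\,\mathbb EB.$$

For $k>d$, the arithmetic–geometric mean inequality and $\Delta_k\le\bar\mu$ give

$$80L\beta_{T+1,k}\le3840L+80\sqrt{\frac{LA_{T+1,k}}d}\le\frac{10240\,\bar\mu L}{\Delta_k}+\frac{\Delta_kA_{T+1,k}}{4d\bar\mu}.$$

By (4) with $\theta=\mu_d$, and (2) with $w_k\equiv\rho_t/\bar\mu\le1$,

$$\mathbb E\sum_{k>d}\frac{\Delta_kA_{T+1,k}}{d\bar\mu}\le\mathbb E\sum_t\frac{Y_t\rho_t}{\bar\mu}\le R+C .$$

Therefore $R\le7C+20480\,\bar\mu L\sum_{k>d}1/\Delta_k$, and Lemma 1 completes the proof. ∎

## Appendix C. The Choice of Adversary and Learner

The first proposition adapts a known argument; see [6, Theorem 4.12] and the related attacks in [10].

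**Proposition 1.** *Fix $K>d\ge1$. Suppose the adversary sees $S_t$ before corrupting and pays $\max_{k\in S_t}|\tilde X_k(t)-X_k(t)|$. Then there is no constant $a=a(K,d)$ for which a learner that is not told $C$ achieves $\mathrm{Reg}(T)\le a(C+\log T)$ for all $T\ge2$ on all instances with $\Delta\ge1/4$.*

*Proof.* In the first instance, items $1,\dots,d-1$ have mean $3/4$, item $d$ has mean $1/2$, and the rest have mean $0$. The second instance raises the mean of item $K$ to $1$. Both have gap at least $1/4$. Let $\gamma=4^{1-d}/2$. Showing item $K$ costs at least $\gamma$ in the first instance, and omitting it costs at least $\gamma$ in the second.

Suppose the bound holds, and run the first instance without corruption. By Markov's inequality, with probability at least $1/2$ item $K$ is shown at most $m=\lceil2a\log T/\gamma\rceil$ times.

In the second instance, let the adversary set that item's outcome to $0$ the first $m$ times it is shown, so that $C=m$ suffices. With shared randomness, the two runs coincide on the event above. The second run therefore has regret at least $\gamma(T-m)/2$, which exceeds $a(m+\log T)$ for large $T$. ∎

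The second proposition concerns MUCB-V with the estimator defined in [3, Appendix A]. An item's $s$ samples are split at random into blocks of size at least $15\log s-1$. The estimate $\hat\mu$ is zero whenever all block medians are zero. The item's index in round $t$ is

$$\min\Big\{1,\ \hat\mu+A\sqrt{\hat\mu(1-\hat\mu)\log t/s}+B\log t/s\Big\},$$

with $s$ replaced by $1$ when there are no samples.

**Proposition 2.** *For any constants $A,B>0$, MUCB-V has regret $\Omega(T)$ when $K=2$, $d=1$, $C=0$ and $\mu=(1/100,0)$.*

*Proof.* The estimate of item 2 is always zero. A block of $\ell$ samples of item 1 has nonzero median with probability at most $2^\ell100^{-\ell/2}=5^{-\ell}\le5s^{-24}$. Take a union bound over rounds, sample counts $s\ge2T/3$ and blocks. With probability $1-o(1)$, the estimate of item 1 is zero whenever it has at least $2T/3$ samples.

At any such time item 2 has at most $T/3$ samples, so for large $T$ its index is strictly larger. On this event item 1 is shown at most $2T/3+1$ times. The regret is therefore at least $(1-o(1))T/300$. ∎
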